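\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Hidden linearizations of the quadratic shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several special cases of the quadratic shortest path problem (QSPP) on directed acyclic graphs are solved by splitting each vertex into copies and computing an ordinary shortest path in the resulting auxiliary graph. Linearizable instances need one copy of each vertex, and the adjacent QSPP needs one copy per incoming arc. We ask whether an instance is easy as soon as a small auxiliary graph exists, even if that graph is not known.

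We give a deterministic algorithm that solves every QSPP instance on a directed acyclic graph exactly, and whose running time adapts to the best auxiliary graph. Suppose that $w$ copies of each vertex suffice. If the paths of the two graphs correspond one-to-one, then the running time is polynomial in $w$ and the input size. If a path may have several copies, the cheapest of which gives its cost, then the running time is $m^{\mathcal{O}(\log w)}$ times a polynomial, where $m$ is the number of arcs. This is polynomial for every fixed $w$, although it is NP-hard for every fixed $w\geq 7$ to decide whether such an auxiliary graph exists.

The second bound rests on a result about matrices: a real matrix of rank $r\geq 1$ and min-plus rank $w$ can be partitioned into at most $w\,r^{\log_2 w}$ sum matrices. The exponent is best possible whenever $w$ is a power of two.
\end{abstract}

\section{Introduction}

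In the shortest path problem (SPP) every arc of a digraph has a cost, and one looks for the cheapest path from a vertex $s$ to a vertex $t$. In the quadratic shortest path problem (QSPP) a path also pays for every pair of its arcs. The QSPP is NP-hard already on directed acyclic graphs (DAGs), see Rostami et al.~\cite{rostami15,rostami18}.

Hu and Sotirov \cite{HS18} study several cases in which the QSPP reduces to the SPP. An instance is \emph{linearizable} if some arc costs on the same graph reproduce the cost of every $s$-$t$ path. This happens, for example, when the cost matrix is a weak sum matrix and all $s$-$t$ paths are equally long. For a nonnegative product matrix, the cost of a path is the square of a linear cost. In the \emph{adjacent} QSPP only consecutive arcs interact. Such an instance is usually not linearizable, but on a DAG it becomes linear on an auxiliary graph that has one copy of each vertex for each incoming arc, see \cite{rostami15} and \cite[Section 3.2]{HS18}.

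Linearizable instances are by now well understood. Hu and Sotirov recognize them in polynomial time on grid graphs \cite{HS18} and on all DAGs \cite{HS21}. \c{C}ela et al.~\cite{cela25} give a local characterization and a linear-time algorithm for DAGs, also for costs of higher order. On general digraphs the recognition problem is coNP-complete \cite{cela21}.

The adjacent QSPP shows that an instance may be linear on a slightly larger graph without being linear on its own graph. If someone proposes a larger graph with the same paths, then the algorithms of \cite{HS21,cela25} can test it. However, the right graph may depend on the costs, and there are exponentially many candidates. This suggests the following question, which to our knowledge has not been considered.
\begin{quote}
\emph{Suppose that a QSPP instance on a DAG becomes an SPP instance on some small auxiliary graph. Can it be solved efficiently when only the quadratic costs are given?}
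\end{quote}
We answer this question with an algorithm that never constructs an auxiliary graph. Our interest is in complexity: the polynomials that we obtain have high degree, and on the known special cases the dedicated algorithms are much faster.

The algorithm uses an idea from numerical tensor calculus. To locate the largest entry of a tensor in a low-rank format, one repeatedly squares all entries and truncates the rank, see Reynolds et al.~\cite{RBD} and Grasedyck et al.~\cite{GJL}. The convergence rate in \cite{GJL} is proven for the iteration without truncation, and it is shown there that truncation can lose the optimum. The analysis of truncated iterations in \cite{HKT} requires a suitable starting point. In general, finding an extreme entry of a low-rank tensor is NP-hard \cite{SKK}. Our contribution is to show that a small auxiliary graph, by its mere existence, makes a version of this iteration both exact and efficient.

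\medskip
\noindent
\textbf{Main results and outline.}\\
In Section \ref{sec:form}, we define auxiliary instances and their width $w$, which is the largest number of copies of a vertex. We also define the partition number $\sigma$ of a QSPP instance. It equals one exactly for the linearizable instances.

In Section \ref{sec:sum}, we bound $\sigma$ in terms of $w$. If the paths of the two graphs correspond one-to-one, then $\sigma\leq w$. For arbitrary auxiliary instances we prove that $\sigma\leq w\,m^{\log_2 w}$, where $m$ is the number of arcs, and that the exponent is sharp. The underlying Theorem \ref{thm:matrix} is a min-plus analogue of the bound of Lov\'asz and Saks \cite{LS} on communication complexity in terms of rank and cover number.

In Section \ref{sec:alg}, we solve the QSPP on DAGs in time polynomial in $\sigma$ and the input size. The costs are encoded in binary and may have any sign.

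In Section \ref{sec:cases}, we combine these results into our main result, Theorem \ref{thm:main}. An unknown one-to-one auxiliary instance of polynomial width makes the QSPP polynomially solvable. So does an arbitrary unknown auxiliary instance of fixed width, and for polynomial width the running time is quasi-polynomial. On DAGs, the one algorithm is polynomial in all the special cases listed above.

\section{Problem formulation}\label{sec:form}

Let $G=(V,A)$ be a DAG with $m\geq 2$ arcs, a source $s$ and a target $t$. Parallel arcs are allowed, and we assume that every vertex lies on an $s$-$t$ path. We denote by $\cP$ the set of $s$-$t$ paths, by $\cR_v$ the set of $s$-$v$ paths, and by $\cT_v$ the set of $v$-$t$ paths. Each of these sets has at most $2^m$ elements. Since $G$ is acyclic, the concatenation $RT$ belongs to $\cP$ for all $R\in\cR_v$ and $T\in\cT_v$. For a path $P$ and a vector $a\in\R^A$ we write $a(P)=\sum_{e\in P}a_e$.

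A QSPP instance is a tuple $\I=(G,s,t,c,Q)$, where $c$ is an integer vector and $Q=(q_{e,e'})$ is a symmetric integer matrix with zero diagonal, both indexed by $A$. A path $P$ with characteristic vector $x_P$ has the cost
\[
C(P)=x_P^{\top}Qx_P+c^{\top}x_P ,
\]
and we minimize $C$ over $\cP$. The binary encoding length of $\I$ is denoted by $\langle\I\rangle$.

Let $G'$ be a digraph, and let $\pi$ map the vertices and arcs of $G'$ to those of $G$ so that tails and heads are preserved. Then $G'$ is acyclic as well. Fix vertices $s'$ and $t'$ with $\pi(s')=s$ and $\pi(t')=t$. A \emph{lift} of $P\in\cP$ is an $s'$-$t'$ path that is mapped onto $P$. An SPP instance $(G',s',t',c')$ with real arc costs $c'$, together with $\pi$, is an \emph{auxiliary instance} of $\I$ if every $P\in\cP$ has a lift and
\[
C(P)=\min\{c'(P') : P' \text{ is a lift of } P\}.
\]
Clearly, $\pi$ then maps every shortest $s'$-$t'$ path to an optimal solution of $\I$. The vertices in $\pi^{-1}(v)$ are the \emph{copies} of $v$, and the \emph{width} of the auxiliary instance is the largest number of copies of a vertex. The auxiliary instance is \emph{one-to-one} if every $P\in\cP$ has exactly one lift. These notions depend only on the function $C:\cP\to\R$.

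\begin{example}\label{ex:aux}
The following auxiliary instances are one-to-one.
\begin{enumerate}[label=\alph*)]
\item A linearizable instance has an auxiliary instance of width one, with $G'=G$.

\item In the adjacent QSPP, give each vertex $v\neq s,t$ one copy for each arc $e$ entering $v$, and let all arcs above $e$ end in that copy. An arc above $e'$ that leaves this copy costs $c_{e'}+2q_{e,e'}$, and an arc above $e'$ that leaves $s'$ costs $c_{e'}$. This is the construction of \cite{rostami15,HS18}, and its width is at most $m$.

\item Let $C(P)=a(P)\,b(P)$, where $a$ is an integer vector with $\|a\|_1\leq B$ and $b$ is arbitrary. Take the vertices $(v,\alpha,\beta)$ with integers $|\alpha|,|\beta|\leq B$. For $e=(u,v)$, join $(u,\alpha,\beta)$ to $(v,\alpha,\beta+a_e)$ by an arc of cost $\alpha b_e$ whenever both ends exist. Merge all $(s,\alpha,0)$ into $s'$ and all $(t,\alpha,\alpha)$ into $t'$. The only lift of $P$ is the one with $\alpha=a(P)$, and the width is at most $(2B+1)^2$.

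\item Suppose that $C_1$ and $C_2$ have one-to-one auxiliary instances of widths $w_1$ and $w_2$. Take the pairs of vertices, and the pairs of arcs, that have the same image in $G$, and add the costs. This gives an auxiliary instance for $C_1+C_2$ of width at most $w_1w_2$.
\end{enumerate}
\end{example}

For a function $f:\cP\to\R$ and a vertex $v$, define the matrix
\[
H_v(f)=\big(f(RT)\big)_{R\in\cR_v,\;T\in\cT_v}.
\]
It may be exponentially large, and is never written down. A \emph{sum matrix} is a matrix with entries of the form $a_i+b_j$. A \emph{block} $M[I,J]$ of a matrix $M$ is the submatrix on a row set $I$ and a column set $J$. Let $\sigma(M)$ be the least number of blocks that are sum matrices and that partition the entries of $M$. The \emph{partition number} of $\I$ is
\[
\sigma(\I)=\max_{v\in V}\ \sigma\big(H_v(C)\big).
\]
In this notation, the characterization in \cite{cela25} says that $\sigma(\I)=1$ if and only if $\I$ is linearizable by a real cost vector. To include product matrices, we define $\bar\sigma(\I)$ in the same way, but also allow blocks that are entrywise squares of nonnegative sum matrices. Thus $\bar\sigma(\I)\leq\sigma(\I)$.

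The obvious way to build an auxiliary graph is to merge two $s$-$v$ paths whenever their rows in $H_v(C)$ differ by a constant. This can fail badly.

\begin{example}
Connect $2k$ gadgets in series, where $k\geq2$. The $i$th gadget consists of an arc $e$ with $b_e=2^i$, in parallel with a path of two arcs on which $b$ is zero. Let $c=0$, and let $Q$ be the weak sum matrix with $q_{e,e'}=b_e+b_{e'}$ for $e\neq e'$. Then $C(P)=2(|P|-1)\,b(P)$, so by Example \ref{ex:aux} there is a one-to-one auxiliary instance of width $\mathcal{O}(k^2)$. At the middle vertex, $C(RT)-C(R'T)$ equals
\[
2(|R|-|R'|)\,b(T)+2\big(b(R)-b(R')\big)|T|
\]
up to a term that does not depend on $T$. This is constant in $T$ only if $|R|=|R'|$ and $b(R)=b(R')$, that is, only if $R=R'$. Hence no two of the $2^k$ rows can be merged. The same holds for the columns.
\end{example}

\section{Auxiliary instances and sum matrices}\label{sec:sum}

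In this section we show that an auxiliary instance of small width forces a small partition number. Section \ref{sec:one} treats the one-to-one case, and Section \ref{sec:general} the general case.

\subsection{One-to-one auxiliary instances}\label{sec:one}

\begin{proposition}\label{prop:one}
If $\I$ has a one-to-one auxiliary instance of width $w$, then $\sigma(\I)\leq w$.
\end{proposition}
\begin{proof}
For a copy $v'$ of $v$, let $I\subseteq\cR_v$ consist of the images of the $s'$-$v'$ paths, and let $J\subseteq\cT_v$ consist of the images of the $v'$-$t'$ paths. A pair $(R,T)$ belongs to $I\times J$ if and only if the unique lift of $RT$ visits $v'$. Hence the blocks obtained from the copies of $v$ partition $H_v(C)$.

For each $R\in I$ fix an $s'$-$v'$ path $R'$ above it, and for each $T\in J$ fix a $v'$-$t'$ path $T'$ above it. Then $R'T'$ is the lift of $RT$, so $C(RT)=c'(R')+c'(T')$. Thus the block is a sum matrix.
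\end{proof}

\subsection{General auxiliary instances}\label{sec:general}

The \emph{min-plus rank} of a real matrix $M$, also known as its Barvinok rank \cite{DSS}, is the least $w$ for which there are real numbers $a_{ik}$ and $b_{kj}$ with
\begin{equation}\label{eq:minplus}
M_{ij}=\min_{1\leq k\leq w}\,(a_{ik}+b_{kj})\qquad\text{for all } i,j.
\end{equation}
The \emph{reduced rank} $r(M)$ is the least rank of $M-S$ over all sum matrices $S$. Thus $r(M)\leq\rank M$, and $r(M)=0$ if and only if $M$ is a sum matrix. Neither of the two quantities increases when we pass to a block.

\begin{lemma}\label{lem:ranks}
If $\I$ has an auxiliary instance of width $w$, then every $H_v(C)$ has min-plus rank at most $w$ and reduced rank at most $\rank Q$.
\end{lemma}
\begin{proof}
Let $a_{Rk}$ be the least cost of a path above $R$ from $s'$ to the $k$th copy of $v$. Let $b_{kT}$ be the least cost of a path above $T$ from that copy to $t'$. Where no such path exists, take a sufficiently large number. Then $C(RT)=\min_k(a_{Rk}+b_{kT})$. The second claim follows from $C(RT)=C(R)+C(T)+2x_R^{\top}Qx_T$.
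\end{proof}

In general one cannot expect to find the best auxiliary instance.

\begin{proposition}\label{prop:hard}
For every fixed $w\geq7$, it is NP-hard to decide whether a QSPP instance on a DAG has an auxiliary instance of width at most $w$.
\end{proposition}
\begin{proof}
Shitov \cite{shitov} proves that for every fixed $w\geq7$ it is NP-hard to decide whether an integer matrix $M$ has min-plus rank at most $w$. Given $M$, take the vertices $s,v,t$, an arc $e_i=(s,v)$ for each row $i$, and an arc $e'_j=(v,t)$ for each column $j$. Set $q_{e_i,e'_j}=q_{e'_j,e_i}=M_{ij}$, and let all other costs be zero. Then $H_v(C)=2M$. A factorization \eqref{eq:minplus} of $2M$ gives an auxiliary instance with $w$ copies of $v$, and the converse holds by Lemma \ref{lem:ranks}.
\end{proof}

Neither of the two ranks alone bounds $\sigma(M)$. For instance, the $n\times n$ matrices $(ij)$ and $(\min\{i,j\})$ both need $n$ blocks. We show that the two ranks together do bound it. The first lemma adapts the rank-halving step of Nisan and Wigderson \cite{NW} to sum matrices. A dot stands for the set of all rows or all columns.

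\begin{lemma}\label{lem:split}
If a nonempty block $M[I,J]$ is a sum matrix, then
\[
r(M[I,\cdot\,])+r(M[\,\cdot,J])\leq r(M).
\]
\end{lemma}
\begin{proof}
Fix $i_0\in I$ and $j_0\in J$, and set $D_{ij}=M_{ij}-M_{ij_0}-M_{i_0j}+M_{i_0j_0}$. The map $M\mapsto D$ multiplies $M$ by fixed matrices on the left and on the right, and it sends every sum matrix to zero. Hence $\rank D\leq r(M)$. Moreover $D[I,J]=0$, so after reordering the rows and columns we have
\[
D=\begin{pmatrix}0&D_1\\ D_2&D_3\end{pmatrix},\qquad \rank D_1+\rank D_2\leq\rank D .
\]
Since $M-D$ is a sum matrix, $r(M[I,\cdot\,])\leq\rank D_1$ and $r(M[\,\cdot,J])\leq\rank D_2$.
\end{proof}

Let $\Delta=\{\mu\in\R^w:\mu\geq0,\ \sum_k\mu_k=1\}$. We use the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} in the following form, which is familiar from fair division. If $Z_1,\ldots,Z_w\subseteq\Delta$ are closed, and every $\mu\in\Delta$ belongs to some $Z_k$ with $\mu_k>0$, then $Z_1\cap\dots\cap Z_w\neq\emptyset$.

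\begin{lemma}\label{lem:halve}
Let $M$ have min-plus rank at most $w$. Then the rows of $M$, or the columns of $M$, can be partitioned into at most $w$ classes such that each class forms a matrix of reduced rank at most $r(M)/2$.
\end{lemma}
\begin{proof}
Fix a factorization \eqref{eq:minplus}. Call a set $I$ of rows \emph{large} if it is nonempty and $r(M[I,\cdot\,])>r(M)/2$. Supersets of large sets are large. For $\mu\in\Delta$ and $k=1,\ldots,w$, define
\[
I_k(\mu)=\big\{i:\ \mu_k\exp(-a_{ik})\geq\mu_l\exp(-a_{il})\text{ for all } l\big\}.
\]
These $w$ sets cover the rows, and $I_k(\mu)$ is empty if $\mu_k=0$. If for some $\mu$ none of them is large, then we shrink them to a partition of the rows and are done.

Otherwise, let $Z_k$ be the set of all $\mu$ for which $I_k(\mu)$ is large. It is the union, over the finitely many large sets $I$, of the closed sets $\{\mu: I\subseteq I_k(\mu)\}$, and so it is closed. Every $\mu$ belongs to some $Z_k$, and then $\mu_k>0$. Hence there is a point $\mu$ for which all the sets $I_k=I_k(\mu)$ are large. All its coordinates are positive. Put $\lambda_k=-\ln\mu_k$ and
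\[
J_k=\big\{j:\ b_{kj}-\lambda_k\leq b_{lj}-\lambda_l\text{ for all } l\big\}.
\]
The sets $J_1,\ldots,J_w$ cover the columns. For $i\in I_k$ and $j\in J_k$, the index $l=k$ minimizes both $a_{il}+\lambda_l$ and $b_{lj}-\lambda_l$, and therefore also their sum. Thus $M_{ij}=a_{ik}+b_{kj}$, and $M[I_k,J_k]$ is a sum matrix. As $I_k$ is large, Lemma \ref{lem:split} gives $r(M[\,\cdot,J_k])<r(M)/2$ whenever $J_k\neq\emptyset$. Shrinking the sets $J_k$ to a partition of the columns finishes the proof.
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $M$ be a real matrix of min-plus rank at most $w$ and reduced rank at most $r$, where $r\geq1$. Then
\[
\sigma(M)\leq w^{\lfloor\log_2r\rfloor+1}\leq w\,r^{\log_2w}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:halve} to $M$, then to each of the resulting blocks, and so on. After $\ell$ rounds there are at most $w^\ell$ blocks, each of reduced rank at most $r/2^\ell$. For $\ell=\lfloor\log_2r\rfloor+1$ we have $r/2^\ell<1$, so all blocks are sum matrices.
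\end{proof}

Together with Lemma \ref{lem:ranks}, this gives the following bound.

\begin{corollary}\label{cor:general}
If $\I$ has an auxiliary instance of width $w$, then $\sigma(\I)\leq w\,r^{\log_2w}$, where $r=\max\{1,\rank Q\}\leq m$.
\end{corollary}

When $w$ is a fixed power of two, Theorem \ref{thm:matrix} and Corollary \ref{cor:general} are tight up to a constant factor.

\begin{proposition}\label{prop:tight}
Let $k,n\geq1$ and $w=2^k$. There is a QSPP instance $\I$ with $m=2kn$ arcs that has an auxiliary instance of width $w$ and satisfies $\sigma(\I)\geq(m/2k)^{\log_2w}$.
\end{proposition}
\begin{proof}
Take vertices $s=v_0,v_1,\ldots,v_{2k}=t$, and join consecutive vertices by $n$ parallel arcs labeled $1,\ldots,n$. A path is a sequence of labels $(y_1,\ldots,y_k,z_1,\ldots,z_k)$. For $i=1,\ldots,k$, let the entry of $Q$ for the arc labeled $y$ that enters $v_i$ and the arc labeled $z$ that enters $v_{k+i}$ be $\min\{y,z\}$. All other costs are zero. Then
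\[
C(P)=2\sum_{i=1}^k\min\{y_i,z_i\}=\min_{S\subseteq\{1,\ldots,k\}}\Big(\sum_{i\in S}2y_i+\sum_{i\notin S}2z_i\Big).
\]
So $2^k$ copies of $G$, glued at $s$ and at $t$, form an auxiliary instance.

Now replace every entry $h$ of $H_{v_k}(C)$ by $2^{h/2}$. A block that is a sum matrix becomes a block of rank one, so the new matrix has rank at most $\sigma(\I)$. It is the $k$th Kronecker power of the $n\times n$ matrix $(2^{\min\{y,z\}})$. The latter is nonsingular, since subtracting from each row the preceding one leaves a triangular matrix with nonzero diagonal. Hence $\sigma(\I)\geq n^k$.
\end{proof}

\section{The QSPP with small partition number}\label{sec:alg}

In this section we solve the QSPP in time polynomial in $\langle\I\rangle$ and $\bar\sigma(\I)$, without knowing any of the partitions. Let
\[
U=1+\sum_{e}|c_e|+\sum_{e,e'}|q_{e,e'}|,\qquad F(P)=U-C(P),\qquad
p_k(P)=\frac{F(P)^{2^k}}{\sum_{\tilde P\in\cP}F(\tilde P)^{2^k}} .
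\]
Then $1\leq F(P)<2U$, and each $p_k$ is a probability distribution on $\cP$. Let $C^*$ be the optimal value and $\gamma(P)=(C(P)-C^*)/(U-C^*)\in[0,1)$. We have
\begin{equation}\label{eq:pk}
p_k(P)=\theta_k\,\big(1-\gamma(P)\big)^{2^k},
\end{equation}
where $\theta_k\leq1$ is the probability of any one optimal path. Thus $p_k$ concentrates on the optimal paths after $\mathcal{O}(\log(mU))$ squarings. By then its exact values may have exponentially many digits, so we work with approximations.

\subsection{Approximate rank}

For $\delta>0$, let $\rank_\delta M$ be the least rank of a matrix whose entries differ from those of $M$ by at most $\delta$. The following bound does not depend on $k$, and is only logarithmic in $1/\delta$.

\begin{lemma}\label{lem:approx}
For all integers $k\geq0$ and $L\geq1$ and every vertex $v$,
\[
\rank_{2^{-L}}H_v(p_k)\leq44\,L\,\bar\sigma(\I).
\]
\end{lemma}
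\begin{proof}
Put $N=2^k$, and take a partition of $H_v(C)$ as in the definition of $\bar\sigma(\I)$. By \eqref{eq:pk}, it suffices to approximate $(1-\gamma)^N$ on each block, within $2^{-L}$, by a matrix of rank at most $44L$.

A sum matrix can be written as $(z+\xi_i+\zeta_j)$, where $z$ is its smallest entry and $\xi,\zeta\geq0$. On the block we therefore have $\gamma=\phi(\xi_i+\zeta_j)$, where
\[
\phi(x)=\frac{z+x-C^*}{U-C^*}\qquad\text{or}\qquad\phi(x)=\frac{(z+x)^2-C^*}{U-C^*}.
\]
In the first case $z$ is the cost of a path. In the second case $z\geq0$, and $z^2$ is the cost of a path. So $\phi$ has degree at most two and nonnegative coefficients. In particular, for $x\geq0$ it is nondecreasing and satisfies $\phi(2x)\leq4\phi(x)$.

In a row with $N\phi(\xi_i)>L$, and in a column with $N\phi(\zeta_j)>L$, we have $(1-\gamma)^N\leq\exp(-L)$. We approximate these rows and columns by zero. The remaining entries form a block on which $N\gamma\leq4L$. With $D=22L$, Taylor's theorem gives
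\[
\Big|(1-\gamma)^N-\sum_{l=0}^{D-1}\binom Nl(-\gamma)^l\Big|\leq\binom ND\gamma^D\leq\Big(\frac{\mathrm{e}N\gamma}{D}\Big)^D\leq\Big(\frac{4\mathrm{e}}{22}\Big)^D\leq2^{-L}.
\]
The truncated sum is a polynomial in $\xi_i$ of degree less than $2D$, whose coefficients depend only on $j$. Hence it defines a matrix of rank at most $2D=44L$.
\end{proof}

\subsection{Representations and their compression}

A \emph{representation} of a function $f:\cP\to\Q$ assigns an integer $d_v\geq0$ to each vertex, with $d_s=d_t=1$, and a matrix $X_e\in\Q^{d_u\times d_v}$ to each arc $e=(u,v)$, such that $f(P)=X_P$ for all $P\in\cP$. Here $X_P$ is the product of the matrices along $P$, and a product that passes through a vertex with $d_v=0$ is zero. The \emph{dimension} of the representation is $\max_vd_v$. On a chain of parallel arcs this is the tensor train format, see e.g., \cite{OT}.

\begin{lemma}\label{lem:rep}
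\begin{enumerate}[label=\alph*)]
\item A representation of $F$ of dimension at most $m+2$ can be computed in polynomial time.
\item Given a representation of $f$ and paths $R,R'\in\cR_v$, one can compute the following in polynomial time: a representation of $f^2$, the sum $\sum_{T\in\cT_v}f(RT)$, and the inner product of the rows $R$ and $R'$ of $H_v(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Associate with a path $R$ starting at $s$ the row vector $(1,\,x_R^{\top},\,U-C(R))$. Since $C(Re)=C(R)+c_e+2\sum_{e'\in R}q_{e',e}$, appending the arc $e$ multiplies this vector by an integer matrix $X_e$ that does not depend on $R$. Multiply the matrices of the arcs leaving $s$ from the left by $(1,0,\ldots,0,U)$, and keep only the last column in the matrices of the arcs entering $t$.

b) The Kronecker products $X_e\otimes X_e$ represent $f^2$. The vectors $y_v=\sum_{T\in\cT_v}X_T$ and the matrices $\Gamma_v=\sum_{T\in\cT_v}X_TX_T^{\top}$ satisfy $y_t=\Gamma_t=1$ and, for $u\neq t$,
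\[
y_u=\sum_{e=(u,v)}X_ey_v,\qquad\Gamma_u=\sum_{e=(u,v)}X_e\Gamma_vX_e^{\top}.
\]
The required sum is $X_Ry_v$, and the inner product is $X_R\Gamma_vX_{R'}^{\top}$. Every number that occurs is a sum of at most exponentially many products of at most $2m$ input entries. Writing the input entries over a common denominator shows that it has polynomial encoding length.
\end{proof}

Squaring a function squares the dimension, so we need to compress after each step. The procedure {\sc Compress} of the next lemma keeps a set of rows of locally maximal volume at each vertex. This idea is used in cross approximation \cite{OT} and in barycentric spanners \cite{AK}. We need a version in exact arithmetic whose loss of accuracy does not depend on the rank.

\begin{lemma}\label{lem:compress}
Given a representation of a probability distribution $g$ on $\cP$ and an integer $L\geq m$, the procedure {\sc Compress} computes a representation of a function $f$ with
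\[
\|f-g\|_\infty\leq5\cdot2^{m^2+m-L},
\]
all of whose entries are multiples of $2^{-L}$ in $[-2,2]$. Suppose that $\rho\geq1$ and $\rank_{2^{-L}}H_v(g)\leq\rho$ for all $v$. Then the output has dimension at most $\rho L$, and the running time is polynomial in $\rho$, $L$ and the size of the input. The procedure does not need to know $\rho$.
\end{lemma}
\begin{proof}
Put $\delta=2^{-L}$ and $\eta=2^m\delta\leq1$. For $R\in\cR_v$, let $h_R$ be the corresponding row of $H_v(g)$. Since $g$ is a probability distribution, $\|h_R\|_2\leq1$. For $S\subseteq\cR_v$, let $\vol(S)$ be the square root of the Gram determinant of the vectors $h_R$, $R\in S$, and define
\[
\Phi(S)=\frac{\vol(S)}{(2\eta)^{|S|}},\qquad\Phi(\emptyset)=1.
\]
By Lemma \ref{lem:rep}, the rational number $\Phi(S)^2$ can be computed in time polynomial in $|S|$, $L$ and the size of the input.

\emph{Choice of rows.} Let $S_s$ consist of the trivial path at $s$. We process the vertices $v\neq s,t$ in topological order. The \emph{candidates} at $v$ are the paths $Re$ with $e=(u,v)\in A$ and $R\in S_u$. Start with $S=\emptyset$. As long as adding a candidate to $S$, or exchanging an element of $S$ for a candidate, multiplies $\Phi(S)$ by more than two, make such a move. Let $S_v$ be the final set.

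Since $\Phi(S_v)\geq1$, the rows indexed by $S_v$ are linearly independent. Write the orthogonal projection of a candidate row $h_R$ onto their span as $\sum_{R'\in S_v}\alpha_{R,R'}h_{R'}$. If $R\notin S_v$, then adding $R$ multiplies the volume by the distance from $h_R$ to the span. Exchanging $R'$ for $R$ multiplies the volume by at least $|\alpha_{R,R'}|$. As no move is possible,
\begin{equation}\label{eq:local}
\Big\|h_R-\sum_{R'\in S_v}\alpha_{R,R'}h_{R'}\Big\|_2\leq4\eta\qquad\text{and}\qquad|\alpha_{R,R'}|\leq2 .
\end{equation}
This holds trivially for $R\in S_v$.

\emph{The output.} For $e=(u,v)$ with $v\neq t$, let $Y_e$ be the matrix $(\alpha_{Re,R'})_{R\in S_u,\,R'\in S_v}$. For $e=(u,t)$, let $Y_e$ be the column $(g(Re))_{R\in S_u}$. In both cases round all entries towards zero to multiples of $\delta$. Let $f$ be the function represented by the rounded matrices.

\emph{The error.} Let $P=e_1\cdots e_\ell\in\cP$ visit the vertices $v_0,\ldots,v_\ell$. Define the column vectors $z_j=(g(Re_{j+1}\cdots e_\ell))_{R\in S_{v_j}}$ for $j<\ell$, and $z_\ell=1$. Then $z_0=g(P)$. For $1\leq j<\ell$, it follows from \eqref{eq:local} that
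\[
\|z_{j-1}-Y_{e_j}z_j\|_\infty\leq4\eta+|S_{v_j}|\,\delta\leq5\eta ,
\]
and for $j=\ell$ the left-hand side is at most $\delta$. The absolute row sums of each $Y_e$ are at most $2^{m+1}$. Therefore
\[
|g(P)-f(P)|=\Big|\sum_{j=1}^{\ell}Y_{e_1}\cdots Y_{e_{j-1}}\big(z_{j-1}-Y_{e_j}z_j\big)\Big|
\leq5\eta\sum_{j=0}^{m-1}2^{(m+1)j}\leq5\eta\,2^{m^2},
\]
which is the claimed bound.

\emph{The number of moves.} If $\rank_\delta H_v(g)\leq\rho$, then all rows $h_R$ lie within Euclidean distance $\eta$ of a subspace $W$ of dimension at most $\rho$. Split each row into its projection onto $W$, of norm at most one, and a remainder of norm at most $\eta$. The volume of $S$ is the norm of the exterior product of its rows, and we expand this product into $2^{|S|}$ terms. A term with more than $\rho$ factors from $W$ vanishes. By Hadamard's inequality, each other term has norm at most $\eta^{|S|-\rho}$. Hence
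\[
\Phi(S)\leq\eta^{-\rho}\leq2^{\rho L}\qquad\text{for all } S\subseteq\cR_v .
\]
So at most $\rho L$ moves are made at $v$, and the current set never has more than $\rho L$ elements. Consequently there are at most $m\rho L$ candidates at each vertex. The coefficients $\alpha_{R,R'}$ are obtained from the normal equations, whose entries are inner products of rows. The bounds on the dimension and on the running time follow.
\end{proof}

\subsection{The algorithm}

Algorithm \ref{alg:square} alternates compression and squaring. All functions are stored by their representations. To divide a function by a constant, we divide the matrices of the arcs leaving $s$. Each round loses $\mathcal{O}(m^2)$ bits of accuracy. We can afford this because there are few rounds, and because by Lemma \ref{lem:approx} the rank grows only linearly with the number of bits.

\begin{algorithm}[H]
\caption{\sc Square-QSPP}\label{alg:square}
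\begin{algorithmic}
\State \textbf{Input:} A QSPP instance $\I=(G,s,t,c,Q)$ on a DAG.
\State \textbf{Output:} An optimal $s$-$t$ path.
\State $K\gets\lceil\log_2(2U(m+1))\rceil$
\State $L_k\gets m+(K-k)(m^2+3m+7)$ for $k=0,\ldots,K$
\State $g_0\gets F/\sum_{P\in\cP}F(P)$
\For{$k=0,\ldots,K-1$}
\State $f_k\gets$ {\sc Compress}$(g_k,L_k)$
\State $g_{k+1}\gets f_k^2/\sum_{P\in\cP}f_k(P)^2$
\EndFor
\State $R\gets$ the trivial path at $s$
\While{$R$ ends in a vertex $u\neq t$}
\State append to $R$ an arc $e=(u,v)$ that maximizes $\sum_{T\in\cT_v}g_K(ReT)$
\EndWhile
\State \Return $R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The algorithm {\sc Square-QSPP} returns an optimal path for every QSPP instance $\I$ on a DAG. Its running time is polynomial in $\langle\I\rangle$ and $\bar\sigma(\I)$.
\end{theorem}
\begin{proof}
We first show by induction on $k$ that $g_k$ is a well-defined probability distribution with
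\begin{equation}\label{eq:inv}
\|g_k-p_k\|_\infty\leq2^{-L_k-1}.
\end{equation}
For $k=0$ we have $g_0=p_0$. Suppose that the claim holds for some $k<K$. By Lemma \ref{lem:compress},
\[
\|f_k-p_k\|_\infty\leq\varepsilon:=2^{m^2+m+3-L_k}<2^{-m}.
\]
Some value of $p_k$ is at least $2^{-m}$, so $f_k\neq0$ and $g_{k+1}$ is a probability distribution. Let $Z=\sum_Pp_k(P)^2$ and $\tilde Z=\sum_Pf_k(P)^2$. Then $p_{k+1}=p_k^2/Z$, and $Z\geq2^{-m}$ by the Cauchy--Schwarz inequality. Further, $\|f_k^2-p_k^2\|_\infty\leq3\varepsilon$ and $|Z-\tilde Z|\leq3\cdot2^m\varepsilon$. From the identity
\[
g_{k+1}-p_{k+1}=\frac{f_k^2-p_k^2}{Z}+g_{k+1}\,\frac{Z-\tilde Z}{Z}
\]
we obtain $\|g_{k+1}-p_{k+1}\|_\infty\leq2^{2m+3}\varepsilon=2^{-L_{k+1}-1}$. This proves \eqref{eq:inv}.

Let $P$ be a path that is not optimal. The costs are integers, so $\gamma(P)\geq1/(2U)$. By \eqref{eq:pk} and the choice of $K$, we have $p_K(P)\leq\exp(-m-1)<2^{-m-1}$. Since $L_K=m$, it follows from \eqref{eq:inv} that $g_K(P)<2^{-m}$.

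In the final loop, consider the $g_K$-probability of the set of paths that start with $R$. It is one at the beginning. At a vertex of outdegree $d$ it drops by a factor of at most $d\leq2^d$, and the outdegrees along a path add up to at most $m$. Hence the returned path has probability at least $2^{-m}$, and is therefore optimal.

It remains to bound the running time. Both $K$ and $L_0$ are polynomial in $\langle\I\rangle$. By \eqref{eq:inv} and Lemma \ref{lem:approx},
\[
\rank_{2^{-L_k}}H_v(g_k)\leq\rank_{2^{-L_k-1}}H_v(p_k)\leq\rho:=44(L_0+1)\,\bar\sigma(\I)
\]
for all $k$ and $v$. By Lemma \ref{lem:compress}, the representation of every $f_k$ has dimension at most $\rho L_0$ and entries with $\mathcal{O}(L_0)$ bits. These bounds do not depend on $k$. Hence, by Lemma \ref{lem:rep}, the sizes of the representations of all $g_k$ are bounded by one polynomial in $\langle\I\rangle$ and $\bar\sigma(\I)$. Lemmas \ref{lem:rep} and \ref{lem:compress} now bound the time for each step.
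\end{proof}

\section{Efficiently solvable cases of the QSPP}\label{sec:cases}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
Let $\I$ be a QSPP instance on a DAG with $m$ arcs, and suppose that $\I$ has an auxiliary instance of width $w$. Given only $\I$, the algorithm {\sc Square-QSPP} finds an optimal path within the following time bounds.
\begin{enumerate}[label=(\roman*)]
\item If the auxiliary instance is one-to-one, then the running time is $(w\langle\I\rangle)^{\mathcal{O}(1)}$.
\item In general, the running time is $r^{\mathcal{O}(\log w)}\langle\I\rangle^{\mathcal{O}(1)}$, where $r=\max\{2,\rank Q\}\leq m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Recall that $\bar\sigma(\I)\leq\sigma(\I)$. Part (i) follows from Theorem \ref{thm:alg} and Proposition \ref{prop:one}. Part (ii) follows from Theorem \ref{thm:alg} and Corollary \ref{cor:general}, since $w\leq r^{\log_2w}$.
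\end{proof}

By part (ii), the instances with an auxiliary instance of fixed width $w$ form a polynomially solvable class. For $w\geq7$, membership in this class is NP-hard to decide by Proposition \ref{prop:hard}. There is no conflict, because the algorithm is correct on all instances and only its running time depends on $w$. Part (ii) is also polynomial in $w$ when $Q$ has bounded rank.

The next corollary gives explicit classes. The decompositions in it need to hold only on $s$-$t$ paths, and they are not part of the input.

\begin{corollary}\label{cor:classes}
For every fixed $k$, the algorithm {\sc Square-QSPP} runs in polynomial time on the following instances on DAGs.
\begin{enumerate}[label=\alph*)]
\item Instances with
\[
C(P)=C_0(P)+\sum_{i=1}^ka_i(P)\,b_i(P)\qquad\text{for all } P\in\cP,
\]
where $C_0$ is the cost function of an adjacent QSPP, the $a_i$ are integer vectors with entries of absolute value at most $m^k$, and the $b_i$ are arbitrary real vectors.
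\item Instances with $C(P)=a(P)^2$ for all $P\in\cP$, where $a$ is a nonnegative real vector.
\end{enumerate}
\end{corollary}
\begin{proof}
In case a), Example \ref{ex:aux} gives a one-to-one auxiliary instance of width at most $m(2m^{k+1}+1)^{2k}$, so Theorem \ref{thm:main} applies. In case b) we have $C(RT)=(a(R)+a(T))^2$. Thus $\bar\sigma(\I)=1$, and Theorem \ref{thm:alg} applies.
\end{proof}

Case a) contains the linearizable instances and the adjacent QSPP. Taking for $a_1$ the all-ones vector, we see that it also contains the weak sum matrices, with no condition on the lengths of the paths. Case b) contains the nonnegative product matrices of \cite{HS18}.

Finally, the results extend to the shortest path problem of any fixed order $d$ considered in \cite{cela25}, in which every set of at most $d$ arcs has an integer cost. Let $U$ be one more than the sum of the absolute values of these costs. We used the quadratic form of $C$ only in Lemma \ref{lem:ranks} and Lemma \ref{lem:rep}\,a). In the first, the rank of $H_v(C)$ is now at most $(m+1)^d$, because each column is a polynomial of degree at most $d$ in $x_R$. In the second, we replace $x_R$ by the indicators of $S\subseteq R$ for all sets $S$ of at most $d-1$ arcs. Appending an arc again acts linearly. Hence Theorem \ref{thm:main} holds for order $d$ with $r=(m+1)^d$.

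\section{Conclusion}

In this paper, we show that the existence of a small auxiliary graph is enough to solve the QSPP on a DAG. In Theorem \ref{thm:alg}, we solve the problem in time polynomial in the partition number, a parameter whose value one describes the linearizable instances. In Proposition \ref{prop:one} and Corollary \ref{cor:general}, we bound this parameter in terms of the width of any auxiliary instance. The resulting running time is polynomial for one-to-one auxiliary instances of polynomial width, and for arbitrary auxiliary instances of fixed width, see Theorem \ref{thm:main}.

For arbitrary auxiliary instances of polynomial width our bound is only quasi-polynomial. Proposition \ref{prop:tight} shows that a better estimate of the partition number cannot remove this gap, but it is not a lower bound for other algorithms. We leave open whether this case can be solved in polynomial time. We also do not know whether a one-to-one auxiliary instance of polynomial width can be constructed efficiently whenever one exists.

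\end{document}
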